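\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\bf The optimal cost of group testing is not computable under arbitrary dependence within households}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the classical group testing procedures, one can calculate the best expected number of tests per person in an infinite population and use it to design a procedure for a finite one. We show that no such method exists for unrestricted adaptive procedures when statuses may be dependent within households. The population consists of independent and identically distributed households, the tests are free of error, and every individual must be classified with certainty. We prove that no algorithm, given the household size and the rational joint distribution of its statuses, approximates the optimal expected number of tests per household in an infinite population, even to within one test. Hence there is no computable bound on the batch size needed for near optimality, and no computable family of lower bounds is always tight. The proof is a reduction from an undecidability theorem of Bowen, Chapman, Lubotzky and Vidick. The households that it constructs are large and artificial, and the result does not cover the binomial model.
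\end{abstract}

\noindent{\it Keywords:} Computability; correlated responses; optimal design.

\section{Introduction}
\label{se:I}
In group testing (GT), samples from several individuals are pooled, and a single test shows whether the pool contains a positive. The aim is to classify everyone with a small expected number of tests. The subject began with the procedures of \cite{D1943}, \cite{S1957} and \cite{SG1959} for the binomial model, in which individuals are independent and have a common probability $p$ of being positive. \cite{AJS2019} survey later work. In practice, members of a household or another cluster often have dependent statuses, and designs that use this dependence have been studied by \cite{LHQ2012}, \cite{N2023} and \cite{LL2023}, among others.

\medskip
\noindent{\it Finite and infinite populations}\\
\cite{MA2019} compare the classical procedures in three steps. They find the optimal group size for an infinite population. They use it to partition a finite population, extending work of \cite{G1985}. They then measure these designs, and the optimal nested procedure, against the lower bounds of coding theory. The optimal nested procedure is itself well understood \citep{H1976,ZP2016}.

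It is natural to seek the same program for the best of all procedures. For any given population size, that procedure can be found by exhaustive search. What is missing is a way to tell how large a population must be before a further increase gives little, or equivalently a sequence of lower bounds that converges to the infinite population optimum. In the binomial model, \cite{U1960} proved that individual testing is optimal for $p\ge(3-\sqrt5)/2$, and \cite{A2019} shows that simple procedures come close to the information bound for smaller $p$.

\medskip
\noindent{\it Computational difficulty}\\
\cite{MA2019} recall the conjecture that characterizing a general optimal procedure is intractable. The evidence consists of completeness results for finite instances of GT \citep{DK1987} and of decision tree problems \citep{HR1976}. Such results concern running time. They leave open the possibility that the program above can be carried out with enough computation.

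We prove that it cannot be carried out for independent households with an arbitrary, known joint distribution. The infinite population optimum is not computable from that distribution, even approximately. The household size is part of the input, and some patterns of statuses may have probability zero. We know of no earlier uncomputability result for the optimal cost of GT. The closest analogue that we know concerns the capacity of channels with memory \citep{EP2018}, and has a different proof.

The undecidable problem that we start from is due to \cite{BCLV2024} and \cite{BCV2024}, who build on \cite{J2020}. It concerns local patterns in finite systems of permutations. Our contribution is to make an optimal tester build such a system. A positive pool leaves the households that contributed to it dependent, so the unresolved pools form a network. We design households for which tests are saved when this network has prescribed local patterns, and we show that no use of adaptivity or of larger pools gives the same saving otherwise.

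Section \ref{se:main} states the results. Sections \ref{se:kit} and \ref{se:game} introduce two intermediate problems, and Section \ref{se:proof} combines them. The three reductions are proved in Appendices A to C.

\section{Optimality under finite and infinite populations}
\label{se:main}
A {\it household law} is a distribution $\mu$ on $\{0,1\}^m$, for some $m\ge1$, with rational probabilities. It is presented to an algorithm as the list of these probabilities. The population consists of $n$ independent households, and the statuses of the $m$ members of each have law $\mu$. A test may be applied to any set of individuals, and it is positive if and only if the set contains a positive individual. A {\it procedure} chooses each test in the light of the earlier outcomes. It must determine all the statuses in every configuration of positive probability.

Let $E(n,\mu)$ be the minimal expected number of tests. It is a rational number that can be computed by exhaustive search. Two populations can be handled separately, so $E(n,\mu)$ is subadditive in $n$. The infinite population optimum is therefore
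\[
e(\mu)=\lim_{n\to\infty}\frac{E(n,\mu)}{n}=\inf_{n\ge1}\frac{E(n,\mu)}{n}.
\]

\begin{result}
\label{res:main}
There is no algorithm that, given a household law $\mu$, returns a rational number within $1$ of $e(\mu)$.
\end{result}

The next result gives the consequences for partitioning a population and for bounds of the information or Huffman type.

\begin{result}
\label{res:cor}
\begin{itemize}
\item[(i)] There is no computable function $N(\mu)$ such that, for every household law $\mu$, some batch size $n\le N(\mu)$ satisfies $E(n,\mu)/n\le e(\mu)+1$.
\item[(ii)] Suppose an algorithm computes rational lower bounds $b_k(\mu)\le e(\mu)$ for all household laws $\mu$ and all $k\ge1$. Then $\sup_k b_k(\mu)\le e(\mu)-1$ for some $\mu$.
\end{itemize}
\end{result}

\section{An assembly problem}
\label{se:kit}
A {\it kit} $\cK$ consists of the following finite data.
\begin{itemize}
\item[(i)] A set of {\it sorts} and a set of {\it bond kinds}. Each bond kind has three different sorts. A {\it port kind} is a bond kind together with one of its sorts.
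\item[(ii)] A set of {\it units}. Each unit has a sort and a set of {\it ports}. Each port has a port kind, whose sort is that of the unit.
\item[(iii)] A nonempty set of {\it checks}. A check is a pair of ports of one unit whose bond kinds have exactly two sorts in common. One is the sort of the unit, and the other is called the {\it shared sort}.
\end{itemize}
Take $n$ copies of the kit. A {\it bond} is a triple of ports, from any of the copies, that have the three port kinds of one bond kind. An {\it assembly} is a set of disjoint bonds. It {\it satisfies} a check if both ports of the check lie in bonds and these two bonds meet the same unit of the shared sort. The {\it defect} $d(\cK)$ is the infimum, over all $n$ and all assemblies, of the fraction of checks that are not satisfied.

We use the following theorem. Let $\cW$ be a finite subset of a finitely generated free group, and let $\varphi$ assign a rational number in $[0,1]$ to each subset of $\cW$. The value of an action of the group on a nonempty finite set $\Omega$ is the average over $x\in\Omega$ of $\varphi(\{w\in\cW:xw=x\})$. The supremum over all such actions is the {\it sofic value} of $(\cW,\varphi)$.

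\medskip
\noindent{\it Theorem \citep{BCLV2024,BCV2024}.\\
There is no algorithm that, given the generators, $(\cW,\varphi)$ and a rational $\tau>0$, computes the sofic value to within $\tau$.}

\medskip
\noindent In those papers $(\cW,\varphi)$ is presented as a subgroup test, which is a rational mixture of zero-one functions of this form.

\begin{result}
\label{res:kit}
There is no algorithm that, given a kit $\cK$ and a rational $\varepsilon>0$, returns a rational $\Delta$ with
\begin{equation}
\label{eq:Delta}
\frac{d(\cK)^3}{20000}-\varepsilon\le\Delta\le d(\cK)+\varepsilon .
\end{equation}
\end{result}

The proof is in Appendix A.

\section{Group testing with side bets}
\label{se:game}
\subsection{Games}
A {\it game} $\cG$ has a hidden state $\theta$, drawn from a finite set with rational probabilities. It has finitely many {\it specimens}, whose statuses are functions of $\theta$, and finitely many {\it bets}. Bet $j$ has a finite set $\cA_j$ of at least two actions, a rational payoff $r_j(a,\theta)$ and a {\it signal} $g_j(\theta)$. The signals together determine $\theta$.

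A player faces $n$ independent copies of the game. The player may test any set of specimens, from any of the copies, at a price of $1$. Each bet of each copy must be placed once, at a time of the player's choice. On placing a bet, the player chooses an action and then sees the signal, but not the payoff. The {\it value} $\Pi(\cG)$ is the supremum, over $n$ and over strategies, of
\[
\frac1n\,\E(\text{total payoff}-\text{number of tests}).
\]
We call the game {\it regular} if, after every history, each specimen is either certainly negative or positive with conditional probability at least $1/4$.

\subsection{The game associated with a kit}
\label{sse:def}
Fix a kit with $\sigma$ sorts, numbered from $0$ to $\sigma-1$. The game depends on positive integers $K,t$ and small positive rationals $\delta,\zeta,\eta$, which are chosen in Appendix B.

Number the bond kinds $b=1,2,\ldots$. Give the three port kinds of $b$ the integers $2\cdot100^b$, $20\cdot100^b$ and $-22\cdot100^b$, and write $\nu_i$ for the integer of port $i$. Comparing the terms with the largest $b$ shows that three of these integers, with repetition allowed, have sum zero only if they are the three different integers of one bond kind. Put
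\[
q_i=0.7\,(1+\delta)^{-\nu_i},\qquad s_i=\frac{1+3\delta\nu_i}{1.029}.
\]
Over the three ports of a bond, $\prod q_i=0.343$ and $\sum s_i=1/0.343$.

The hidden state consists of the following independent variables. Each port $i$ has a {\it level} $G_i\in\{0,\ldots,t\}$, with $\PP(G_i\ge l)=q_i^l$ for $0\le l\le t$. Each unit $u$ has a fair bit, called its password, and a {\it priority}
\[
W_u=U_u+(\text{sort of }u)/\sigma,\qquad U_u\text{ uniform on }\{1,\ldots,K\}.
\]
The specimens are the pairs $(i,l)$ with $1\le l\le t$, and $(i,l)$ is positive if $G_i<l$.

Write $W_i$ for the priority of the unit that owns port $i$. For a nonempty subset $S$ of a bond, define
\begin{align}
\pi_i(S)&=\frac{1-q_i}{1-\prod_{j\in S}q_j},\nonumber\\
v(S,W)&=\max_{i\in S}\Big\{W_i\,(2\pi_i(S)-1)_+ +(1-\pi_i(S))\,v(S\setminus\{i\},W)\Big\},
\label{eq:v}
\end{align}
with $v(\emptyset,W)=0$. Then $0\le v\le K+1$. Let $V_b=0.657\,\E v(S,W)$ for a whole bond $S$ of kind $b$, and put $s_i'=(1-\eta V_b)s_i$ for its ports.

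Each unit $u$ has two bets.

\medskip
\noindent{\it The claim.} The player names $c_i\in\{0,\ldots,t\}$ for each port of $u$, and receives $\sum_i\big(s_i'c_i-4t\,1\{G_i<c_i\}\big)$. The signal is the priority and the password of $u$.

\medskip
\noindent{\it The closing.} The signal consists of all the variables of $u$. The payoff is a sum of three parts.
\begin{itemize}
\item[(i)] For each port $i$ of $u$, the player may {\it stake} on one level $g<t$. This pays $\eta W_u$ if $G_i=g$ and $-\eta W_u$ otherwise.
\item[(ii)] For each check $\{i,j\}$ of $u$, the player may make a {\it declaration}. This pays $\eta\zeta-3^t\eta\,1\{G_i=t\text{ or }G_j=t\}$.
\item[(iii)] The player must guess the password. A wrong guess costs twice the largest possible sum of all the other payoffs of $u$.
\end{itemize}

The payoffs are on three scales. The claims make a test on a bond break even and make other tests unprofitable. The stakes make the player close the units of a positive bond in order of priority, an order that is unknown when the bond is chosen. A declaration is worth making only if all the partners of $u$ in the two bonds have closed before $u$. There are three such partners when the check is satisfied, and four when it is not.

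\begin{result}
\label{res:game}
Given a kit $\cK$ and a rational $\varepsilon>0$, one can compute a regular game $\cG$ and rationals $\psi$ and $\lambda>0$ such that $\Delta=\psi-\Pi(\cG)/\lambda$ satisfies the inequalities \eqref{eq:Delta}.
\end{result}

The proof is in Appendix B.

\subsection{Removing the bets}
Bets can be imitated by additional members of a household.

\begin{result}
\label{res:house}
Given a regular game $\cG$ and a rational $\varepsilon>0$, one can compute a household law $\mu$ and an integer $F$ such that $|e(\mu)-F+\Pi(\cG)|\le\varepsilon$.
\end{result}

The proof is in Appendix C. Each action is represented by a long list of individuals, all but one of them positive, and the position of the negative one gives the signal. Rare exceptional patterns force the tester to verify one list for each bet. By the time the signal is found, so many tests have been spent on one list that changing to another does not pay.

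\section{Proof of Results \ref{res:main} and \ref{res:cor}}
\label{se:proof}
Suppose that $e(\mu)$ can always be computed to within $1$. Merging $k$ households into one gives a law $\mu^{\otimes k}$ with $e(\mu^{\otimes k})=k\,e(\mu)$. So $e(\mu)$ can be computed to any given accuracy. By Result \ref{res:house}, so can the value of a regular game. Given $\cK$ and $\varepsilon$, apply Result \ref{res:game} with $\varepsilon/2$ and compute $\Pi(\cG)$ to within $\lambda\varepsilon/2$. This gives a rational $\Delta$ satisfying \eqref{eq:Delta}, contrary to Result \ref{res:kit}. Result \ref{res:main} follows.

If Result \ref{res:cor}(i) failed, $\min_{n\le N(\mu)}E(n,\mu)/n$ would be within $1$ of $e(\mu)$. If (ii) failed, a search for $n$ and $k$ with $E(n,\mu)/n-b_k(\mu)<1$ would always end, and would give $e(\mu)$ to within $1$. \qed

\section{Summary}
For independent households with an arbitrary known law, the optimal expected number of tests can be computed for each finite population, but its limit per household cannot be approximated by any algorithm. The obstacle is the rate of convergence: a saving of a whole test per household may become available only at a population size that exceeds any computable bound. A general method for optimal GT under dependence must therefore restrict either the procedures, as the nested class does, or the laws.

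The laws in our proof are far from those met in screening. The households are very large, most of their members are almost certainly positive, and many patterns have probability zero. The error in Result \ref{res:main} is additive, and we do not rule out approximation within a fixed percentage. We also do not determine whether $e(\mu)$ is computable for households of a fixed size, in particular for the binomial model, or for laws that give every pattern positive probability.

\section*{Appendix}
\appendix

\section{Proof of Result \ref{res:kit}}
Let $(\cW,\varphi)$ be given. By enlarging $\cW$, we may assume that it contains $1$, the generators and their inverses, and every prefix of each of its reduced words. Below, $L\ge1$ is a constant that can be computed from $\cW$.

Fix $2|\cW|+1$ colors. A {\it type} is a map $\chi$ from $\cW$ to the colors, and we put $\varphi(\chi)=\varphi(\{w:\chi(w)=\chi(1)\})$. The points of any finite action can be colored greedily so that $x$ and $xw$ have different colors whenever $w\in\cW$ and $xw\ne x$. Give $x$ the type $w\mapsto(\text{color of }xw)$. If $f$ is the vector of type frequencies, the value of the action is $\varphi(f)=\sum_\chi f(\chi)\varphi(\chi)$.

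\medskip
\noindent{\it The kits.}
Let $f$ be any probability vector on the types whose entries are multiples of $1/h$. The kit $\cK_f$ has sorts $A,B,C$, and one auxiliary sort for each of the symbols $AB(w)$, $BC(w)$ and $AC(w)$, $w\in\cW$. It has bond kinds $AB(w,c)$ for each color $c$, $BC(w)$ and $AC(w)$. Each of these has the two sorts in its name and the corresponding auxiliary sort. It also has a bond kind $T(u,v)$, with sorts $A,B,C$, whenever $u,v,uv\in\cW$. The units are as follows, where $w$ and $(u,v)$ take all their values.
\begin{itemize}
\item For each $\chi$, there are $hf(\chi)$ units of sort $A$ and type $\chi$, with ports $AB(w,\chi(w))$, $AC(w)$ and $T(u,v)$.
\item For each $\chi$, there are $hf(\chi)$ units of sort $B$ and color $\chi(1)$, with ports $AB(w,\chi(1))$, $BC(w)$ and $T(u,v)$.
\item There are $h$ units of each remaining sort, each with one port for every bond kind that has this sort.
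\end{itemize}
At an $A$-unit of type $\chi$, the port $T(u,v)$ forms a check with $AB(u,\chi(u))$ and another with $AC(uv)$. Also $AB(w,\chi(w))$ forms a check with $AB(1,\chi(1))$ whenever $w\ne1$ and $\chi(w)=\chi(1)$. At a $B$-unit, $T(u,v)$ forms a check with $BC(v)$.

\medskip
\noindent{\it (a) If $f$ is within $\ell_1$-distance $\gamma$ of the type frequencies of a colored action, then $d(\cK_f)\le L\gamma$.}

By taking disjoint copies of the action, assume $|\Omega|=nh$. Index the units of each sort in $n$ copies of the kit by $\Omega$. This can be done so that $A_x$ has the type of $x$ and $B_x$ the color of $x$, except for at most $\gamma nh$ points. Wherever the required ports exist, join $A_x$ to $B_{xw}$, $B_x$ to $C_{xw}$ and $A_x$ to $C_{xw}$ by the bond kinds indexed by $w$, using the auxiliary units indexed by $x$. Join $A_x,B_{xu},C_{xuv}$ by $T(u,v)$. A check can fail only if one of its intended bonds meets an exceptional point. This proves (a).

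\medskip
\noindent{\it (b) If $d(\cK_f)<\gamma$, then some finite action has value at least $\varphi(f)-L\gamma$.}

Take an assembly in which a fraction less than $\gamma$ of the checks fail. Each of the symbols $AB(w)$, $BC(w)$, $AC(w)$ defines a partial bijection between two sets of $nh$ units. The port at its first end occurs in a check, so the bijection is defined on all but $O(\gamma nh)$ units. Here and below, the implied constants are computable from $\cW$. Complete these maps to bijections, and use $AB(1)$ and $BC(1)$ to identify the three sets with one set $\Omega$. We get permutations $a_w,b_w,c_w$, respectively, with $a_1=b_1$ the identity.

Write $\approx$ for agreement outside $O(\gamma nh)$ points. The three checks involving $T(u,v)$ give $a_ub_v\approx c_{uv}$. Taking $u=1$ or $v=1$ gives $a_w\approx c_w\approx b_w$, and hence $a_ua_v\approx a_{uv}$. Let each generator $s$ act as $a_s$. Since $a_sa_{s^{-1}}\approx a_1$, induction on the length of $w\in\cW$ shows that its action agrees with $a_w$ in the sense of $\approx$.

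Finally, consider an $A$-unit $x$ of type $\chi$ whose checks are all satisfied. If $\chi(w)=\chi(1)$, then $xa_w=x$ by the last family of checks. Otherwise its $AB(w)$ and $AB(1)$ partners have different colors, and $xa_w\ne x$. So all but $O(\gamma nh)$ points contribute $\varphi(\chi)$ to the value. This proves (b).

\medskip
Suppose now that an algorithm achieves \eqref{eq:Delta}. Given $\tau\in(0,1)$, put $\gamma=\tau/(2L)$ and $\varepsilon=\gamma^3/60000$. Choose $h$ so that every probability vector on the types is within $\varepsilon/L$ of one with denominator $h$. Run the algorithm on each of the corresponding kits, and accept $f$ if $\Delta\le2\varepsilon$.

By (a), the type frequencies of every colored action are within $\varepsilon/L$ of an accepted vector. Every accepted vector has $d(\cK_f)\le\gamma<2\gamma$, so by (b) the sofic value is at least $\varphi(f)-\tau$. The largest accepted $\varphi(f)$ is therefore within $\tau$ of the sofic value. This contradicts the theorem quoted in Section \ref{se:kit}. \qed

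\section{Proof of Result \ref{res:game}}
\subsection{Choice of the constants}
Suppose the kit has $P$ ports and $C$ checks, and that each port is in at most $J$ checks. Write $d=d(\cK)$. Choose $K\ge3$ and $t$ so that
\[
(1+9JP/C)/K\le\varepsilon,\qquad 2(0.343)^t\le\varepsilon.
\]

When $\delta=0$, removing the ports in \eqref{eq:v} in an order with priorities $w_1,w_2,w_3$ gives $(0.063w_2+0.147w_3)/0.657$. For two ports it gives $(0.09w_1+0.21w_2)/0.51$. Priorities of different sorts differ by at least $1/\sigma$. So the maximum in \eqref{eq:v} is attained at the port of least priority, and any other choice loses at least $1/(11\sigma)$. There are finitely many cases, and we can therefore find a rational $\delta>0$ for which $q_i\in[0.699,0.701]$, $s_i\in[0.97,0.98]$, and
\begin{equation}
\label{eq:gap}
\text{in \eqref{eq:v}, a port not of least priority loses at least }1/(20\sigma).
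\end{equation}

Consider $(\sum k_is_i)\prod q_i^{k_i}$, for positive integers $k_i$ indexed by a nonempty set of ports, and let $k=\sum k_i$. If $k\ne3$, this is at most $0.98\,k\,(0.701)^k\le0.97$. If $k=3$, it equals $(1+\delta\nu)(1+\delta)^{-\nu}$ with $\nu=\sum k_i\nu_i$. As $\nu$ is even, Bernoulli's inequality shows that this is less than $1$ unless $\nu=0$. Hence we can compute a rational $\delta_0\in(0,0.03]$ with
\begin{equation}
\label{eq:loss}
\Big(\sum k_is_i\Big)\prod q_i^{k_i}\le1-\delta_0,
\end{equation}
except when the ports form a bond and every $k_i=1$. Finally, put
\[
\zeta=\frac1{180\,\sigma J(K+1)},\qquad
\eta=\frac{\delta_0}{60(K+2)(1+3t)},\qquad \lambda=\eta\zeta C.
\]

Let $\alpha_i=0.343(1-q_i)/(0.657q_i)$, so that $\alpha_i\ge1/5$. This is the probability that port $i$ supplies the only positive specimen in a positive first test on a bond. For a check $\{i,j\}$ at $u$, let $\omega_{ij}$ be the probability that $W_u$ exceeds three independent priorities, one from each of the other three sorts of the two bond kinds. Let $\psi$ be the average of $\alpha_i\alpha_j\omega_{ij}$ over the checks. We shall prove
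\begin{equation}
\label{eq:goal}
\lambda(\psi-d-\varepsilon)\le\Pi(\cG)\le\lambda\Big(\psi-\frac{d^3}{20000}+\varepsilon\Big).
\end{equation}

\subsection{The lower bound}
Take any assembly. For each bond, test its three specimens of level $1$ together, then those of level $2$, and so on, until a test is positive or level $t$ has been tested. Place all the claims, naming the levels that have been found negative. Then close the units in increasing order of priority.

Suppose a bond ended with a positive test at level $l$, and let $S$ be the set of its ports that are not yet closed. When the unit of $i\in S$ closes, stake on $G_i=l-1$ if all the closed ports of the bond were negative at level $l$ and $\pi_i(S)>1/2$. By \eqref{eq:v} and \eqref{eq:gap}, the expected total of these stakes is $\eta V_b/0.657$. Each test thus earns $1-\eta V_b$ in claims and $\eta V_b$ in stakes on average, and exactly pays for itself.

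Make a declaration for a check when both bonds ended with positive tests and their other ports have closed and been found negative in those tests. Such a declaration is never penalized. For a satisfied check it is made with probability $(1-0.343^t)^2\alpha_i\alpha_j\omega_{ij}$. Optimizing over assemblies gives the lower bound in \eqref{eq:goal}.

\subsection{The upper bound}
The {\it floor} $f_i$ of a port is the largest $l$ for which $(i,l)$ has been in a negative test, or $0$ if there is none. Given the history, the levels of the unclosed units have the product law conditioned on $G_i\ge f_i$, and further conditioned on certain tests being positive. The last event is decreasing in the levels. An increasing and a decreasing event are nonpositively correlated under a product measure \citep{H1960}. So a test of the specimens $(i,f_i+k_i)$, on distinct ports of unclosed units, satisfies
\begin{equation}
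\label{eq:harris}
\PP(\text{negative}\mid\text{history},\mathcal D)\le\prod q_i^{k_i}
\end{equation}
for every decreasing event $\mathcal D$ of positive conditional probability. In particular, the game is regular.

Fix $n$ and an optimal strategy, which we may take to be a finite decision tree. We make three simplifications.

First, every claim precedes the closing of its unit. Otherwise the password is missed with probability $1/2$, and the unit has expected payoff at most $0$. Claiming zeros and then closing without stakes or declarations gives payoff $0$ and the same information.

Second, every claim is $c_i=f_i$, because a higher claim is wrong with probability at least $1/4$.

Third, every test consists of specimens $(i,f_i+k_i)$, with $k_i\ge1$, on distinct ports of unclosed units. Any other specimen is redundant or makes the outcome known.

\medskip
\noindent{\it Step 1: claims and tests.}
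Call a test {\it proper} if its ports form a bond, every $k_i=1$, and none of its three units has placed its claim. Call a proper test {\it spoiled} if one of its specimens is the only positive specimen of an earlier proper test. This event need not be known to the player. Let $N_{\rm imp}$ and $N_{\rm sp}$ be the expected numbers of improper and of spoiled tests.

A negative test adds $\sum k_is_i'$ to the total of the claims, where the sum is over units that have not yet claimed. For an improper test, the expected addition is at most $1-\delta_0$. This follows from \eqref{eq:loss} and \eqref{eq:harris}, except for a bond with a unit that has already claimed, where it is at most $2(0.98)(0.343)$.

A spoiled test is positive. Given the history, the event that a proper test is not spoiled says that certain earlier positive tests have positive specimens other than specified ones. It is therefore decreasing. By \eqref{eq:harris}, the expected addition from a proper test of kind $b$ is at most $(1-\eta V_b)\PP(\text{not spoiled}\mid\text{history})$. Since $\eta V_b\le1/2$,
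\begin{equation}
\label{eq:1}
\E(\text{claims}-\text{tests})\le-\delta_0(N_{\rm imp}+N_{\rm sp})-\eta\,\E\sum_{\text{proper tests}}V_b.
\end{equation}

\medskip
\noindent{\it Step 2: an observer.}
We introduce an observer who sees the history and also {\it exposes} some ports, learning their levels. The player is not told these levels. The observer divides the unexposed ports of unclosed units into free ports and disjoint {\it live bonds} of one to three ports. At first all ports are free. A test is handled by the first applicable rule below.
\begin{itemize}
\item[(a)] If it contains a positive specimen of an exposed port, nothing is done.
\item[(b)] Suppose it is proper and meets no live bond. It is called {\it full} if it has no exposed port, and {\it partial} otherwise. If it is positive, its unexposed ports become a live bond.
\item[(c)] Otherwise, the observer exposes its unexposed ports in turn, each together with the rest of its live bond, until the outcome is determined. Exposed live bonds are removed.
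\end{itemize}
Suppose a unit closes and its port $i$ is in a live bond. If $G_i=f_i$, the live bond is dissolved and its other ports become free. Otherwise $i$ is deleted from it.

By induction, the observer's conditional law is as follows. The unknown levels have the product law conditioned on $G_i\ge f_i$, with each live bond conditioned on having a port with $G_i=f_i$. The unrevealed priorities have their prior laws, independently of one another and of the levels. The rule for dissolving a live bond is the familiar return to the binomial state in \cite{SG1959}.

A port of a closing unit that lies in a live bond is called a {\it violation} if that live bond has a port of lower priority. It is called {\it premature} if that live bond has a port whose unit has not claimed. Let $N_{\rm ex}$, $N_{\rm par}$, $N_{\rm vio}$ and $N_{\rm pre}$ be the expected numbers of exposed ports, partial tests, violations and premature ports.

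Each step in (c) finds a positive specimen with probability at least $1/4$, so one use of (c) exposes at most $12$ ports on average. A proper test that meets a live bond is spoiled with conditional probability at least $1/5$. Indeed, any given port of a live bond is its only port with $G_i=f_i$ with at least this probability, and the remaining specimens of the test that created it are known to be negative. Hence $N_{\rm ex}\le12(N_{\rm imp}+5N_{\rm sp})$.

A partial test is negative with probability at least $1/3$, and it then raises the floor of an exposed port. Hence $N_{\rm par}\le3tN_{\rm ex}$. A premature port whose unit has $U_u\ge2$ is a violation with conditional probability at least $1/K$. On average $nP/K$ ports belong to units with $U_u=1$. Together these give
\begin{equation}
\label{eq:2}
N_{\rm ex}+N_{\rm par}\le60(1+3t)(N_{\rm imp}+N_{\rm sp}),\qquad
N_{\rm pre}\le KN_{\rm vio}+\frac{nP}K.
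\end{equation}

\medskip
\noindent{\it Step 3: stakes.}
Let $\Phi$ be the observer's conditional expectation of the sum of $v(S,W)$ over the live bonds $S$. It is zero at the start and at the end. Its expected increase is $V_b$ at a full test of kind $b$, at most $K+1$ at a partial test, and at most zero at other tests and at claims.

A stake on a free port has negative expectation, and one on an exposed port pays at most $\eta(K+1)$. For a port $i$ in a live bond $S$, the level $f_i$ has probability $\pi_i(S)$, and every other level below $t$ has probability less than $1/2$. So the expected payoff of its stake is at most $\eta W_i(2\pi_i(S)-1)_+$. The live bond continues as $S\setminus\{i\}$ with probability $1-\pi_i(S)$, independently of the priorities. Summing the expected changes in $\Phi$, and using \eqref{eq:v} and \eqref{eq:gap}, we obtain
\begin{equation}
\label{eq:3}
\E(\text{stakes})\le\eta\Big[\E\sum_{\text{proper tests}}V_b+(K+1)(N_{\rm ex}+N_{\rm par})-\frac{N_{\rm vio}}{20\sigma}\Big].
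\end{equation}

\medskip
\noindent{\it Step 4: declarations.}
A free port, or a port in a live bond of size at least two, has $G_i=t$ with conditional probability at least $3^{-t}$. A declaration involving it has expectation at most zero. Call a check {\it successful} if, when its unit closes, each of its ports is exposed or is a live bond of size one. The expected payoff from declarations is at most $\eta\zeta$ times the expected number of successful checks.

Call a live bond {\it primary} if it was created by a full test on ports that had never been in a live bond. The original triples of the primary bonds form a random assembly. A port can enter a further live bond only after the previous one was dissolved by a premature port, and each such event frees at most two ports. So the expected number of live bonds that are not primary is at most $N_{\rm par}+2N_{\rm pre}$.

Call a check {\it disturbed} if one of its ports is ever exposed, or belongs to a live bond that is not primary, or belongs to a primary bond in which a violation or a premature port occurs. The expected number of disturbed checks is at most $9J(N_{\rm ex}+N_{\rm par}+N_{\rm vio}+N_{\rm pre})$.

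Fix a check $\{i,j\}$ at $u$. Consider the earlier of the primary bonds containing $i$ or $j$, and let $Z$ be the larger of the priorities of its two units other than $u$. Let $H$ be the distribution function of a priority of the shared sort. Let $H'$ be that of the sort which occurs only in the other bond kind of the check. If neither port gets a primary bond, define $Z$ and $H'$ as though $i$ had one, using two new independent priorities. Put
\[
R=1\{W_u>Z\}\,H'(W_u).
\]
The three priorities of a primary bond are unrevealed when it is formed. Hence $\E R=\omega_{ij}$.

Stop just after the second of the two primary bonds is formed, or just before $u$ claims if that does not happen. At this time the observer knows whether the event $\mathcal B$, that the assembly does not satisfy the check, has occurred. Also, $W_u$ is independent of $Z$ and the observer's information taken together.

Suppose the check is successful and undisturbed. Then both primary bonds were live, with three ports each, at the stopping time. The ports $i$ and $j$ supplied their only positive specimens, and $W_u$ exceeded the priority of every other unit in them. Given the observer's information at a stopping time with two such live bonds, the probability of the last two conditions is $\alpha_i\alpha_j$ times the conditional expectation of $R$ if the check is satisfied, and of $R\,H(W_u)$ if it is not. The extra factor appears because the second bond then has a different unit of the shared sort, whose priority is unrevealed. Therefore
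\begin{equation}
\label{eq:check}
\PP(\text{successful and undisturbed})\le\alpha_i\alpha_j\omega_{ij}-\frac1{25}\,\E\big[1_{\mathcal B}\,R\,(1-H(W_u))\big].
\end{equation}

Put $\xi=d/4$, and suppose first that $K\xi\ge12$. Except with probability at most $3\xi$, the integer part of $Z$ is at most $(1-\xi)K$. Independently of $Z$ and $\mathcal B$, with probability at least $\xi/3$ we have $(1-\xi)K<U_u\le(1-\xi/2)K$. When both events hold, $R\ge1/2$ and $1-H(W_u)\ge\xi/2$. So the expectation in \eqref{eq:check} is at least $(\xi^2/12)(\PP(\mathcal B)-3\xi)$. By the definition of the defect, the average of $\PP(\mathcal B)$ over the $nC$ checks is at least $d$. The subtracted term in \eqref{eq:check} thus averages at least $d^3/19200$. If instead $K\xi<12$, then $d^3/20000\le1/K$, and we simply drop this term. In both cases,
\begin{align}
\E(\text{declarations})\le\eta\zeta\Big[&nC\Big(\psi-\frac{d^3}{20000}+\frac1K\Big)\nonumber\\
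&+9J(N_{\rm ex}+N_{\rm par}+N_{\rm vio}+N_{\rm pre})\Big].
\label{eq:4}
\end{align}

Add \eqref{eq:1}, \eqref{eq:3} and \eqref{eq:4}, and apply \eqref{eq:2}. The terms in $V_b$ cancel. The terms in $N_{\rm vio}$ cancel by the choice of $\zeta$. The coefficient of $N_{\rm imp}+N_{\rm sp}$ is at most zero by the choice of $\eta$. What remains is at most
\[
n\lambda\Big(\psi-\frac{d^3}{20000}+\frac{1+9JP/C}{K}\Big).
\]
This completes the proof of \eqref{eq:goal}. \qed

\section{Proof of Result \ref{res:house}}
We may assume that $\varepsilon\le1$ and that the payoffs are integers. For the latter, round each payoff $r_j$ without bias, using a new independent finite random variable that is included in the signal $g_j$. This preserves the value and regularity. Choose an even $D\ge2$ with $|r_j|\le D/2$ for all $j$, and put $\ell_j=D/2-r_j\in\{0,\ldots,D\}$. Let $\Gamma_j$ be the set of values of $g_j$, and let $\beta$ be the number of bets. For a large integer $M$, chosen below, put
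\[
F=\sum_j\big(|\Gamma_j|M+D/2\big).
\]
Note that $|\Pi(\cG)|\le F$.

\subsection{The household}
The household has one member for each specimen. For each bet $j$ and each $a\in\cA_j$, it also has a {\it list} of members $(j,a,g,k)$, with $g\in\Gamma_j$ and $1\le k\le M$, and $D$ numbered {\it fee members}. Let $m$ be the total number of members.

Draw $\theta$, and independent uniform {\it keys} $\kappa_j\in\{1,\ldots,M\}$. In the corresponding {\it ordinary pattern}, the specimens have their statuses under $\theta$, and the members $(j,a,g_j(\theta),\kappa_j)$ are negative. All other list members and all fee members are positive. Let $R_j(a)$ consist of the positive members of the list of $(j,a)$ and its first $\ell_j(a,\theta)$ fee members. Thus
\begin{equation}
\label{eq:R}
|R_j(a)|=|\Gamma_j|M-1+\ell_j(a,\theta).
\end{equation}
Put $\rho=\varepsilon/(m+4F)$. With probability $1-\rho$, keep the ordinary pattern. Otherwise choose $j$ uniformly, choose a uniform member $z_a\in R_j(a)$ independently for every $a\in\cA_j$, and make all the $z_a$ negative. Such a pattern is called {\it exceptional}. This defines $\mu$.

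\subsection{The upper bound}
We turn a strategy for the game into a procedure. Tests on specimens are performed as they stand. To place bet $j$ with action $a$, test the members of the list of $(j,a)$ one by one. If exactly one is negative, its position gives the signal and the key. When all bets have been placed, $\theta$ is known. For each bet and its chosen action, test the first $\ell_j(a,\theta)$ fee members one by one. If every list had one negative member and these fee members are positive, the pattern is ordinary and has been determined.

As soon as a household shows anything else, test all its members one by one. Draw a state from the conditional law of $\theta$ given the household's pattern, and use it for any remaining signals. This state agrees with all earlier observations, and has the same joint law with the pattern as $\theta$. So the game is played with the correct law. Randomization cannot improve on the best deterministic procedure, and hence
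\[
e(\mu)\le F-\Pi(\cG)+\rho m\le F-\Pi(\cG)+\varepsilon.
\]

\subsection{The lower bound}
Put $\varepsilon'=\varepsilon/(4\beta)$. Consider a procedure for $n$ households that is correct on the whole support. We show that when the patterns are independent and ordinary, its expected number of tests is at least
\begin{equation}
\label{eq:ord}
n\big(F-\Pi(\cG)-2\beta\varepsilon'\big).
\end{equation}
To deduce the result, condition on the set of exceptional households and on their patterns, and apply \eqref{eq:ord} to the others. This gives $e(\mu)\ge(1-\rho)(F-\Pi(\cG)-\varepsilon/2)\ge F-\Pi(\cG)-\varepsilon$.

\medskip
\noindent{\it Step 1: a player who simulates the procedure.}
For each copy $h$ of the game, each bet $j$ and each $g\in\Gamma_j$, the player has a closed {\it drawer} containing an independent uniform key. The drawer with $g=g_j(\theta)$ is the true drawer, and its key serves as $\kappa_j$.

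To {\it look up} the member $(j,a,g,k)$ is to ask whether the key in drawer $g$ equals $k$. After a {\it miss}, all the list members with this $g$ and $k$ are recorded as positive. After a {\it match}, the drawer is opened. A drawer is also opened after $M-2$ misses. When the first drawer of $(h,j)$ is opened, the player places bet $j$ and sees its signal. The statuses of all the members indexed by an open drawer are then known, and are recorded. Fee members are recorded as positive from the start.

To answer a test, the player looks up its unrecorded list members one at a time, and answers ``positive'' as soon as the test has a member recorded as positive. If this never happens, the player pays for a real test on its specimens, unless they are all certainly negative. The answers have the correct law.

Call a lookup {\it pure} if every other member of the test is, at that moment, a list member recorded as negative or a specimen that is certainly negative. The action $\hat a$ used for the bet is one whose list has had the most pure misses so far. The true drawer is eventually opened, so every bet is placed. Otherwise another value of its key would give the same outcomes and different statuses.

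\medskip
\noindent{\it Step 2: assigning tests to bets.}
Assign a test of the procedure to $(h,j)$ in each of the following cases:
\begin{itemize}
\item[(i)] it ends with a miss in a drawer of $(h,j)$;
\item[(ii)] it is positive, and all its positive members are list or fee members of $(h,j)$;
\item[(iii)] it is negative, and has a pure match in a drawer of $(h,j)$.
\end{itemize}
A test has at most one miss, the missed member is positive, and only the last lookup of a test can be pure. So no test is assigned to two pairs, and no assigned test needs a real test. Fix $(h,j)$, and drop $j$ from the notation. Let $T$ be the number of tests assigned to it, and let $w$ be the number of these that have at least two positive members.

Let $n_a$ be the number of members of $R(a)$ that are the only positive member of some test. Put $y_a=|R(a)|-n_a$, and let $a^*$ minimize $y_a$. We claim that
\begin{equation}
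\label{eq:cover}
w\ge y_{a^*}^2.
\end{equation}
Suppose $y_{a^*}>0$. There are $\prod_a y_a$ ways to choose, for each $a$, a member $z_a\in R(a)$ not counted in $n_a$. Each choice defines an exceptional pattern that the procedure must exclude. So some positive test has all its positive members among the $z_a$. This test is assigned to $(h,j)$ and has at least two positive members. It thus fixes at least two of the $z_a$, and serves at most a fraction $y_{a^*}^{-2}$ of the choices. This proves \eqref{eq:cover}. The number of positive tests assigned to $(h,j)$ is consequently at least
\begin{equation}
\label{eq:pos}
\sum_a n_a+w\ \ge\ |R(a^*)|+\sum_{a\ne a^*}n_a+(w-\sqrt w).
\end{equation}

Call $(h,j)$ {\it good} if the list of $\hat a$ has at least $D$ pure misses and the true drawer is opened by a pure match. In that case $n_{\hat a}\ge D$, and by \eqref{eq:R} the first two terms on the right of \eqref{eq:pos} total at least $|R(\hat a)|$. There is also a negative test assigned under (iii). In every case $|R(a^*)|\ge|R(\hat a)|-D$. Since $w-\sqrt w\ge\varepsilon'(w-1)$ for all integers $w\ge0$, we get
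\begin{equation}
\label{eq:T}
T\ge|\Gamma|M+\ell(\hat a,\theta)+\varepsilon'(w-1)-(D+1)\,1\{\text{not good}\}.
\end{equation}

\medskip
\noindent{\it Step 3: the probability of not being good.}
Given the player's information, the keys in closed drawers are uniform on their remaining values, and independent of the states $\theta$. Just after a miss that is not pure, and before any resulting opening, another member of the test is positive with conditional probability at least $1/4$. For a specimen this is regularity. A list member is either positive by the same miss, or belongs to a closed drawer with at least two remaining values. So the expected number of impure misses of $(h,j)$ is at most $4\E w$.

Choose an integer $B\ge4(D+1)/\varepsilon'$, and put $B'=B+D|\cA|$. Call a drawer {\it lucky} if it has a match in its first $B'$ lookups, or in its first $B$ impure lookups, or if it is opened without a match. Fix the states and all the other keys. The lookups that would be made in this drawer if all were misses then form a fixed sequence, and it is fixed which of them are pure. The actual lookups follow this sequence until a match. Hence the drawer is lucky with probability at most $(B'+B+2)/M$.

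Suppose that $(h,j)$ has no lucky drawer and fewer than $B$ impure misses. Then the true drawer is opened by a pure match. The first opening is preceded by at least $B'$ misses, of which at least $D|\cA|$ are pure. So $(h,j)$ is good. By Markov's inequality,
\[
\PP(\text{not good})\le\frac{4\E w}{B}+\frac{|\Gamma|(B'+B+2)}{M}.
\]
Choose $M$ so that the last term is at most $\varepsilon'/(D+1)$ for every bet. Taking expectations in \eqref{eq:T} gives
\[
\E T\ge|\Gamma|M+D/2-\E r(\hat a,\theta)-2\varepsilon'.
\]
Sum over $(h,j)$ and add the real tests. The player's expected payoff minus the expected number of real tests is at most $n\Pi(\cG)$, because the drawers are only a source of private randomness. This proves \eqref{eq:ord}. \qed

\begin{thebibliography}{}

\bibitem[Aldridge(2019)]{A2019}
Aldridge, M. (2019). Rates of adaptive group testing in the linear regime. arXiv:1901.09687.

\bibitem[Aldridge et~al.(2019)]{AJS2019}
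Aldridge, M., Johnson, O., Scarlett, J. (2019). Group testing: an information theory perspective. {\it Found. Trends Commun. Inf. Theory} {\bf 15,} 196--392.

\bibitem[Bowen et~al.(2024a)]{BCLV2024}
Bowen, L., Chapman, M., Lubotzky, A., Vidick, T. (2024a). The Aldous--Lyons conjecture I: subgroup tests. arXiv:2408.00110.

\bibitem[Bowen et~al.(2024b)]{BCV2024}
Bowen, L., Chapman, M., Vidick, T. (2024b). The Aldous--Lyons conjecture II: undecidability. arXiv:2501.00173.

\bibitem[Dorfman(1943)]{D1943}
Dorfman, R. (1943). The detection of defective members of large populations. {\it Ann. Math. Statist.} {\bf 14,} 436--440.

\bibitem[Du and Ko(1987)]{DK1987}
Du, D.~Z., Ko, K.~I. (1987). Some completeness results on decision trees and group testing. {\it SIAM J. Algebraic Discrete Methods} {\bf 8,} 762--777.

\bibitem[Elkouss and P\'erez-Garc\'ia(2018)]{EP2018}
Elkouss, D., P\'erez-Garc\'ia, D. (2018). Memory effects can make the transmission capability of a communication channel uncomputable. {\it Nature Communications} {\bf 9,} 1149.

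\bibitem[Gilstein(1985)]{G1985}
Gilstein, C.~Z. (1985). Optimal partitions of finite populations for Dorfman-type group testing. {\it J. Stat. Plan. Inf.} {\bf 12,} 385--394.

\bibitem[Harris(1960)]{H1960}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. {\it Proc. Cambridge Philos. Soc.} {\bf 56,} 13--20.

\bibitem[Hwang(1976)]{H1976}
Hwang, F.~K. (1976). An optimum nested procedure in binomial group testing. {\it Biometrics} {\bf 32,} 939--943.

\bibitem[Hyafil and Rivest(1976)]{HR1976}
Hyafil, L., Rivest, R.~L. (1976). Constructing optimal binary decision trees is NP-complete. {\it Inform. Process. Lett.} {\bf 5,} 15--17.

\bibitem[Ji et~al.(2020)]{J2020}
Ji, Z., Natarajan, A., Vidick, T., Wright, J., Yuen, H. (2020). $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem[Landolfi and Lall(2023)]{LL2023}
Landolfi, N.~C., Lall, S. (2023). Optimal Dorfman group testing for symmetric distributions. arXiv:2308.11050.

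\bibitem[Lendle et~al.(2012)]{LHQ2012}
Lendle, S.~D., Hudgens, M.~G., Qaqish, B.~F. (2012). Group testing for case identification with correlated responses. {\it Biometrics} {\bf 68,} 532--540.

\bibitem[Malinovsky and Albert(2019)]{MA2019}
Malinovsky, Y., Albert, P.~S. (2019). Revisiting nested group testing procedures: new results, comparisons, and robustness. {\it The American Statistician} {\bf 73,} 117--125. arXiv:1608.06330.

\bibitem[Nikolopoulos et~al.(2023)]{N2023}
Nikolopoulos, P., Srinivasavaradhan, S.~R., Guo, T., Fragouli, C., Diggavi, S.~N. (2023). Community-aware group testing. {\it IEEE Trans. Inform. Theory} {\bf 69,} 4361--4383.

\bibitem[Sobel and Groll(1959)]{SG1959}
Sobel, M., Groll, P.~A. (1959). Group testing to eliminate efficiently all defectives in a binomial sample. {\it Bell System Tech. J.} {\bf 38,} 1179--1252.

\bibitem[Sterrett(1957)]{S1957}
Sterrett, A. (1957). On the detection of defective members of large populations. {\it Ann. Math. Statist.} {\bf 28,} 1033--1036.

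\bibitem[Ungar(1960)]{U1960}
Ungar, P. (1960). The cutoff point for group testing. {\it Comm. Pure Appl. Math.} {\bf 13,} 49--54.

\bibitem[Zaman and Pippenger(2016)]{ZP2016}
Zaman, N., Pippenger, N. (2016). Asymptotic analysis of optimal nested group-testing procedures. {\it Prob. Eng. Inform. Sci.} {\bf 30,} 547--552.

\end{thebibliography}
\end{document}
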